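# THE COMPLEXITY OF MARKOV DECISION PROCESSES WITH ONE RANDOM ARC

Claude

*Autonomous unpublished manuscript*

Papadimitriou and Tsitsiklis proved that the finite horizon, discounted, and average cost problems for deterministic Markov decision processes are in NC. We determine which of these results survive when a single arc has a random travel time. Fix any nonconstant distribution for this time, with rational probabilities and finite support: for instance, one step or two, by the toss of a coin. Over a finite horizon, every stationary process with rational data can be simulated by a process of polynomial size whose only randomness is this arc. The simulation is exact, up to a known positive factor in the optimal cost and a linear change of horizon. With one such arc, the exact stationary finite horizon problem is EXPTIME-complete when the horizon is written in binary, even for one fixed process, and P-complete when it is written in unary. With a binary horizon and the process as part of the input, approximation to within an inverse polynomial additive error is NP-hard. The discounted and average cost problems stay in NC.

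## 1. Introduction

When a special case of a hard problem turns out to be easy, one hopes that nearby instances are easy as well. For stochastic control, a natural measure of distance from the easy case is the number of places where chance intervenes. Simple stochastic games, for example, can be solved in polynomial time if they have a bounded number of random positions [GH, IM].

Papadimitriou and Tsitsiklis [PT] showed that the main problems about Markov decision processes are P-hard, and that their deterministic cases are in NC. The most delicate of their algorithms (Theorem 5 of [PT]) treats a stationary process with a horizon $T$ written in binary. It rests on the fact that a long optimal path spends nearly all its time on one cycle. They left open whether the stochastic version is in P. Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [BK] later proved that recognizing an optimal first decision in that version is EXPTIME-complete. Their reduction passes through iterated straight-line programs over $\{\max,+\}$, and gives each addition its own random transition.

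How much randomness can the algorithms of [PT] tolerate? Take a deterministic network in which one arc takes either one or two units of time. Both outcomes lead to the same node at the same cost, so chance affects nothing but the clock.

We show that this already gives the finite horizon problem its full difficulty. The same holds for every nonconstant travel time with rational probabilities and finite support. One such arc can do the work of all the random transitions of an arbitrary stationary process (Theorem 1). Comparing the optimal cost with zero, or recognizing an optimal first decision, is EXPTIME-complete for a fixed process with one such arc, when the input is the horizon in binary (Theorem 2). With a unary horizon and the costs as input, the problem is P-complete (Theorem 3). These two theorems concern exact solution, but approximation is also NP-hard when the process and a binary horizon are both given (Theorem 4). On the other hand, the two infinite horizon algorithms of [PT] extend to any bounded number of random decisions with a bounded number of outcomes (Theorem 5).

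The main step beyond [BK] is the simulation by one arc. It stores the variables of a circuit at different residues of the remaining time. Sharing one node over time is a known device in delay-based computing [AS]. Circuits have also been embedded in translation-invariant combinatorial games by a careful placement of their gates [Fi, LW]. The difficulty here is that the controller may use any wire of the circuit at any time, and we must make every unintended use unprofitable without disturbing exact numerical values. We also use sets with distinct triple sums (see [BoC]), an encoding of tapes by numbers with separated digits as in [SS], and the linear updating of quadratic monomials familiar from probabilistic automata (see [BlC], and [Ro] for its history).

Definitions are collected in §2. The simulation is proved in §3 and the hardness results in §4. The infinite horizon is treated in §5.

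## 2. Definitions

*Complexity.* We use the classes NC, P, NP and EXPTIME, and the time hierarchy theorem for multitape Turing machines, as in [AB]. P-completeness refers to logarithmic-space reductions, and the other hardness results to polynomial-time reductions. Numbers are written in binary unless we say otherwise.

*Markov decision processes.* All processes are finite, stationary and fully observed. Each decision has a rational cost, of either sign, and a rational distribution for the next state. A decision with only one possible successor is *deterministic*, and we picture it as an arc. Any other decision is *random*.

Let $V_T(s)$ be the least expected total cost of $T$ decisions starting from $s$, with $V_T(s)=0$ for $T\le0$. For a process $M$ with initial state $s_0$, put $V_T(M)=V_T(s_0)$. The *finite horizon problem* asks whether $V_T(M)$ is at most a given number. By backward induction it is in EXPTIME, and it is in P when $T$ is unary. The discounted and average cost problems are as in [PT]. Both have optimal policies that are stationary and nonrandomized.

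*One random arc.* A *delay law* $\mu$ is a distribution on the positive integers with rational probabilities and finite support. It is *nondegenerate* if it is not a point mass. Let $\ell$ be the largest element of its support.

A *$\mu$-process* has distinguished states **in** and $\mathbf{out}=o_0,o_1,\dots,o_{\ell-1}$. The only decision at **in** is free, and leads to $o_{e-1}$ with probability $\mu(e)$. For $j\ge1$, the only decision at $o_j$ is free and leads to $o_{j-1}$. Every other decision in the process is deterministic. Thus the trip from **in** to **out** takes a random time with law $\mu$, and for all integers $t$,

$$V_t(\mathbf{in})=\sum_e\mu(e)V_{t-e}(\mathbf{out}).$$

*Min-linear systems.* A *min-linear system* is a recurrence

$$u_{t+1}(i)=\min_{c\in\Gamma_i}c\cdot u_t\qquad(i=1,\dots,n).$$

Each $\Gamma_i$ is a finite nonempty set of nonnegative rational vectors. The initial vector $u_0$ is rational and may have entries of either sign.

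## 3. Simulation by one random arc

Throughout §§3 and 4, $\mu$ is a fixed nondegenerate delay law.

**THEOREM 1.** *From any process $M$ one can construct in polynomial time a $\mu$-process $M'$, positive integers $C,t_0$, and positive rationals $\kappa,\lambda$ such that*

$$V_{CT+t_0}(M')=\kappa\lambda^TV_T(M)\qquad\text{for all }T\ge0.$$

We first describe a scalar recurrence that $\mu$-processes can realize. We then embed a network of many variables in that recurrence, and finally embed $M$ in a network.

Put $\nu(k)=\mu(\ell-k)$. Let $S$ be the support of $\nu$ and $w$ its largest element, so that $\{0,w\}\subseteq S\subseteq[0,w]$ and $1\le w<\ell$. Put

$$m=\min_{k\in S}\nu(k),\qquad q=1-\nu(0)-\nu(w),\qquad a=m\nu(0),\qquad b=m\nu(w).$$

For a fair choice between one step and two, $S=\{0,1\}$, $m=1/2$ and $q=0$.

*A scalar recurrence.* Let $H$ be a positive integer and $D$ a finite set of integers greater than $\ell$, called *lags*. Let $f$ be the minimum of finitely many ultimately periodic, rational-valued functions $f_j$ on the positive integers. Set $x(t)=3H$ for $t\le0$, and

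$$x(t)=\min\Big\{f(t),\ H+\min_{d\in D}z(t-d)\Big\}\quad(t\ge1),\qquad z(t)=\sum_{k\in S}\nu(k)x(t+k).\tag{1}$$

Since every lag exceeds $w$, this determines $x$ and $z$.

**LEMMA 1.** *There is a $\mu$-process with $V_t(\mathbf{out})=x(t)-3H$ and $V_{t+\ell}(\mathbf{in})=z(t)-3H$ for all $t$. Its number of states is linear in the sum of the lags and of the periods and preperiods of the $f_j$.*

PROOF. For each lag $d$, join **out** to **in** by a new path of $d-\ell$ arcs. Its first arc costs $H$ and the others are free. For each $j$, attach to **out** a new path ending in a cycle, such that the $t$th arc traversed costs $f_j(t)-f_j(t-1)$, where $f_j(0)=3H$. With $t\ge1$ steps left, these choices cost $H+V_{t-d+\ell}(\mathbf{in})$ and $f_j(t)-3H$, respectively. So the optimality equation at **out** is (1), shifted by $3H$. ■

*Networks.* A *network* has variables $1,\dots,n$, with values $v_r(i)$ in rounds $r\ge0$. A variable may be an *input*, whose values form a periodic sequence given by listing one period. Every other variable $i$ has an initial value and two nonempty sets of variables $A_i^0,A_i^w$, neither containing $i$. It obeys

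$$v_{r+1}(i)=a\min_{j\in A_i^0}v_r(j)+b\min_{j\in A_i^w}v_r(j).\tag{2}$$

Initial and input values are rationals in $[-m,m]$. Since $a+b\le1$, all values lie in this interval.

**LEMMA 2.** *From a network one can construct in polynomial time a $\mu$-process $M'$ and integers $0<t_0<N$ such that $V_{2Nr+t_0}(M')=v_r(1)$ for all $r\ge0$. The costs are bounded by a constant depending only on $\mu$, and no decision leads to the initial state. The initial values of the network affect only the costs, which are affine functions of them.*

PROOF. Let $m'$ be the least of the numbers $\nu(0),\nu(w),1$ that exceed $m$. Put $\Delta=2/m$. Choose an integer $H$, and define $Q$, by

$$H\ge\Delta+1,\qquad(m'-m)(2H-1)\ge\Delta+1,\qquad Q=\frac{m(2H-q)}{1-m}.$$

Think of $H$ as a toll for using a lag. A reward $Q$, available at certain times, will repay the tolls in expectation when the lags are used as intended.

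*Slots and links.* Each variable $i$ has three *slots*: a *gate* $G_i$ and two *relays* $R_i^0,R_i^w$. Each slot has *ports*, which are elements of $S$. A gate has the two ports $0$ and $w$. For $c\in\{0,w\}$ write $\bar c=w-c$. The relay $R_i^c$ has one port $k$, with $\nu(k)=m$; we take $k=\bar c$ whenever $\nu(\bar c)=m$.

A *link* $(\sigma,k,\tau)$ goes from port $k$ of slot $\sigma$ to slot $\tau$. The links are:

- $(G_i,c,R_j^c)$, for each noninput $i$, each $c\in\{0,w\}$ and each $j\in A_i^c$;
- one link from the port of each $R_i^c$ to $G_i$.

Every link joins a gate and a relay. Since $i\notin A_i^c$, no two slots are linked in both directions.

Number the slots $1,\dots,3n$ and put $Y=4(3n)^2$. Give slot $j$ the *address* $s_j=5\ell(j+Yj^2+Y^2j^3)$, and put $N=4s_{3n}$. We measure distances between integers modulo $N$; distance from a slot means distance from its address. The addresses have the following property.

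(∗) *If two lists of slots have the same length, at most three, and their address sums are within $4w$ of each other, then the lists agree up to order.*

Indeed, both sums lie strictly between $0$ and $N$, and the sums and $N$ are multiples of $5\ell>4w$. So the sums are equal. Pad both lists to length three with the same slots. The base-$Y$ expansion of the sum divided by $5\ell$ then gives the first three power sums of the slot numbers. By Newton's identities these determine the list up to order.

The lag of the link $(\sigma,k,\tau)$ is $N+s_\sigma+k-s_\tau$, which exceeds $\ell$. Let $D$ be the set of these lags.

*The intended values.* For $r\ge0$ define

$$y_{2r}(G_i)=v_r(i),\qquad y_{2r+1}(R_i^c)=mv_r(i),\qquad y_{2r+1}(G_i)=y_{2r}(R_i^c)=0.$$

All these numbers lie in $[-m,m]$. For $r\ge1$ they satisfy

$$y_r(R_i^c)=my_{r-1}(G_i),\qquad y_r(G_i)=\sum_{c\in\{0,w\}}\nu(c)\min_{j\in A_i^c}y_{r-1}(R_j^c),\tag{3}$$

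the second equation being for noninputs only.

The *cells* of $\sigma$ in period $r\ge0$ are the times $rN+s_\sigma+k$ with $k\in S$. A cell is a *port cell* if $k$ is a port. The other cells of a relay are called *wells*. Define $f$ as follows.

| Time $t$ | $f(t)$ |
|---|---|
| A well | $-Q$ |
| A nonport cell of a gate | $H-1$ |
| The port cell of a relay in period $0$ | $2H-q$ |
| A port cell of $G_i$ in period $r$, if $r=0$ or $i$ is an input | $H+y_r(G_i)/(1-q)$ |
| Any other time | $3H$ |

The entries in the fourth row lie in $[H-1,H+1]$, because $1-q\ge m$. The function $f$ is the minimum of one function with period and preperiod $N$, and of one function for each input, whose period is $2N$ times that of the input. So Lemma 1 gives a process of polynomial size. We shall prove that, for all $r\ge0$,

$$z(rN+s_\sigma)=\begin{cases}H-q+y_r(\sigma)&\text{if }\sigma\text{ is a gate},\\ y_r(\sigma)&\text{if }\sigma\text{ is a relay}.\end{cases}\tag{4}$$

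*Bounds that hold at all times.* We claim that, for every integer $t$:

(i) $x(t)=-Q$ if $t$ is a well, and $x(t)\ge H-1$ otherwise;

(ii) $x(t)\ge2H-1$ if $t$ is within $2w$ of a relay and is not a well;

(iii) $z(t)\ge-1$, and $z(t)\ge H-1$ if $t$ is not within $w$ of a relay.

First we derive (iii) at $t$ from (i) and (ii) on the *window* $t+S$. If the window contains no well, then $z(t)\ge H-1$. Otherwise $t$ is within $w$ of a relay, and the whole window is within $2w$ of it. Let $p$ be the total weight, in the sum defining $z(t)$, of the terms that are not at wells. Then

$$z(t)\ge\psi(p),\qquad\text{where }\psi(p)=p(2H-1)-(1-p)Q.\tag{5}$$

The wells in the window belong to one relay in one period, so there are at most $|S|-1$ of them. Hence $p\ge m$. The function $\psi$ is increasing and $\psi(m)=-m(1-q)\ge-1$. This gives (iii).

Now we prove (i) and (ii) by induction on $t$. They are clear for $t\le0$. For $t\ge1$ we may use (iii) at every $t-d$. Each lag therefore offers at least $H-1$ in (1), which gives (i).

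For (ii), let $t$ be within $2w$ of the relay $R$, and not a well. By (∗), $t$ is not a cell of another slot, so $f(t)\ge2H-1$. Let $d$ be the lag of a link $(\sigma,k,\tau)$. If $t-d$ were within $w$ of a relay $R'$, then (∗) would give the equality of multisets $\{R,\tau\}=\{R',\sigma\}$. This is impossible, because exactly one of $\sigma,\tau$ is a gate. Hence $z(t-d)\ge H-1$, and (ii) follows.

We need a stronger bound for one kind of misplaced window:

(iv) $z(rN+s_R+\bar c-c)\ge\Delta$ for each relay $R=R_i^c$ and each integer $r$.

This window lies within $2w$ of $R$. Only its term $k=c$ can be at a well, namely at $rN+s_R+\bar c$. If $\bar c$ is the port of $R$, then $p=1$ in (5). If it is not, our choice of port implies $\nu(\bar c)>m$, and so $p\ge\nu(\bar c)\ge m'$. In both cases the value is at least

$$\psi(m')\ge-1+(m'-m)(2H-1)\ge\Delta.$$

*Unintended links are unprofitable.* Fix a port cell $t=rN+s_\sigma+k$. Call a link $(\sigma',k',\tau')$ *foreign* if $(\sigma',k')\ne(\sigma,k)$. Its lag offers $H+z(t')$ in (1), where

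$$t'=(r-1)N+s_\sigma-s_{\sigma'}+s_{\tau'}+k-k'.$$

We claim that a foreign link offers at least $H+1$ if $\sigma$ is a gate, and at least $2H+1$ if $\sigma$ is a relay.

Suppose that $\sigma$ is a gate. If $\sigma'=\sigma$, then $k=w-k'$, and (iv) gives $z(t')\ge\Delta\ge1$. If $\sigma'\ne\sigma$, then $\{\sigma,\tau'\}\ne\{\sigma',R\}$ for every relay $R$. By (∗) and (iii), $z(t')\ge H-1\ge1$.

Suppose that $\sigma$ is a relay. It has only one port, so $\sigma'\ne\sigma$. Also $\sigma'\ne\tau'$. By (∗), the window of $t'$ contains no cell of any slot. In particular $x\ge H-1$ throughout this window. We show that $x$ is substantially larger at one end of it.

Put $e=w-k'$ if $\sigma'$ is a gate, and $e=0$ otherwise. From time $t'+e$, the lag of an arbitrary second link $(\sigma'',k'',\tau'')$ leads to

$$t''=(r-2)N+s_\sigma-s_{\sigma'}+s_{\tau'}-s_{\sigma''}+s_{\tau''}+(k-k'+e-k'').$$

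If $t''$ is not within $w$ of a relay, then $z(t'')\ge H-1\ge\Delta$. If it is within $w$ of a relay $R$, then (∗) gives

$$\{\sigma,\tau',\tau''\}=\{\sigma',\sigma'',R\}.$$

Since $\sigma'$ is neither $\sigma$ nor $\tau'$, we have $\sigma'=\tau''$. Then $\sigma''\ne\tau'$, for otherwise two slots would be linked in both directions. Hence $\sigma''=\sigma$ and $R=\tau'$. It follows that $k''=k$, that $\sigma'$ is a gate, and that $R$ has superscript $k'$. Therefore

$$t''=(r-2)N+s_R+(w-k')-k',$$

and (iv) gives $z(t'')\ge\Delta$ in this case too.

The time $t'+e$ is not a cell, so $x(t'+e)\ge\min\{3H,H+\Delta\}=H+\Delta$. This also holds if $t'+e\le0$. Consequently

$$z(t')\ge H-1+m(\Delta+1)\ge H+1,$$

which proves the claim.

*The exact values.* By (iii), $x=f$ at all nonport cells. We show by induction on $r$ that at the port cells of period $r$,

$$x(rN+s_\sigma+k)=\begin{cases}H+y_r(G_i)/(1-q)&\text{if }\sigma=G_i,\text{ and }r=0\text{ or }i\text{ is an input},\\ H+\min_{j\in A_i^k}y_{r-1}(R_j^k)&\text{if }\sigma=G_i\text{ otherwise},\\ 2H-q+y_r(\sigma)/m&\text{if }\sigma\text{ is a relay}.\end{cases}\tag{6}$$

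Averaging over the cells of $\sigma$, and using (3) and the definition of $Q$, shows that (6) implies (4) for the same $r$.

The values in (6) are at most $H+1$ for gates and at most $2H+1$ for relays. So neither a foreign link nor the option $3H$ can improve on them. If $r=0$, the port's own links lead to windows at negative times and offer $4H$. The gate of an input has no links of its own. In these two cases $f$ supplies the value in (6). In the remaining cases $f=3H$, and the port's own links offer $H+z((r-1)N+s_\tau)$. By (4) for $r-1$ and by (3), their minimum is the value in (6). This completes the induction.

Finally, add an initial state with one decision, of cost $2H+q$, leading to **in**. Put $t_0=s_{G_1}+\ell+1<N$. By Lemma 1 and (4),

$$V_{2Nr+t_0}(M')=2H+q+z(2Nr+s_{G_1})-3H=v_r(1).$$

The statements about the costs follow from the table and the construction in Lemma 1. ■

*From circuits to networks.* It remains to express arbitrary sums and minima in the form (2).

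**LEMMA 3.** *Given a min-linear system and a rational $\kappa>0$ with $\kappa\|u_0\|_\infty\le m$, one can construct in polynomial time a $\mu$-process $M'$, positive integers $C,t_0$, and a rational $\lambda>0$ with*

$$V_{Ct+t_0}(M')=\kappa\lambda^tu_t(1)\qquad(t\ge0).$$

*The vector $\kappa u_0$ affects only the costs, which are affine functions of it.*

PROOF. Multiply all coefficients by a common denominator $\Lambda$. This multiplies $u_t$ by $\Lambda^t$. One step of the new system is computed by a polynomial-size circuit of binary sums and minima and the constant zero, the integer coefficients being obtained by repeated doubling. Arrange the circuit in layers $0,\dots,h$, with $h\ge1$, copying values by $\min(u,u)$ where needed. Carry a zero through every layer.

Replace each passage between layers by two rounds of the form (2). The first computes, for every value $u$ in the layer, both $au=au+b\cdot0$ and $bu=a\cdot0+bu$. The second computes

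$$a(bu)+b(au')=ab(u+u')\qquad\text{or}\qquad a\min(bu,bu')+b\cdot0=ab\min(u,u'),$$

as the circuit requires.

Identify the last layer with layer $0$. The result is a network of $2h\ge2$ cyclically arranged layers, so no variable reads itself. Initialize layer $0$ with $\kappa u_0$ and its zero, and all other layers with zeros. Then $v_{2ht}(1)=\kappa\lambda^tu_t(1)$, where $\lambda=\Lambda(ab)^h$. Apply Lemma 2 and put $C=4hN$. ■

PROOF OF THEOREM 1. Take one coordinate $V_t(s)$ for each state of $M$, and two constant coordinates equal to $1$ and $-1$. Every cost is a nonnegative multiple of one of these constants. The optimality equations thus form a min-linear system, to which Lemma 3 applies. ■

## 4. Hardness of the finite horizon problem

**THEOREM 2.** *For every nondegenerate delay law $\mu$ there is a fixed $\mu$-process $M$ for which deciding whether $V_T(M)\le0$, given $T$ in binary, is EXPTIME-complete. No multitape Turing machine decides this question in $O(T^{1/16})$ steps. Both statements also hold for deciding whether a specified first decision is optimal, in a fixed $\mu$-process.*

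We use an intermediate model. A *queue machine* has a finite control, some of whose states are accepting, and a nonempty queue over an alphabet $\{0,\dots,B-1\}$, with $B\ge2$. At each step it removes the first symbol. According to that symbol and its state, it then changes state and appends a nonempty word. It never halts.

**LEMMA 4.** *For every queue machine there is a min-linear system such that $u_t(1)<0$ if the machine is in an accepting state after $t$ steps, and $u_t(1)>0$ otherwise. Only $u_0$ depends on the initial configuration. It is bounded independently of that configuration, and is computable from it in logarithmic space.*

PROOF. Let $K\ge2B$ be a power of two, to be chosen large. Represent a configuration with control state $\gamma$ and queue $d_0\dots d_{L-1}$ by $(\gamma,\alpha,\varepsilon)$, where

$$\alpha=\sum_{i<L}d_iK^{-i},\qquad\varepsilon=K^{1-L}.$$

Then $0<\varepsilon\le1$ and $0\le\alpha-d_0\le B/K\le1/2$.

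Suppose that the rule for state $g$ and symbol $d$ enters $g'$ and appends $e_0\dots e_j$. When this rule applies, it gives

$$\alpha'=K(\alpha-d)+\theta\varepsilon,\qquad\varepsilon'=\eta\varepsilon,\tag{7}$$

where $\theta=\sum_ie_iK^{-i}\in[0,B]$ and $\eta=K^{-j}\le1$.

Put $W=2B^2$. Let $\Xi$ be the cube of vectors with entries in $[-W,W]$, indexed by $1,2,3,4$ and by the control states. For $\xi\in\Xi$ define

$$F_\xi(\gamma,\alpha,\varepsilon)=\alpha^2+\xi_1\alpha+\xi_2\alpha\varepsilon+\xi_3\varepsilon+\xi_4\varepsilon^2+\xi_\gamma.$$

Let $\xi^*$ have its first four entries zero, and entries $-W$ at accepting states and $W$ at the other states. Since $\alpha^2<W$, the function $F_{\xi^*}$ has the required sign.

The coordinates of our system are the values, at the current configuration, of $F_{\xi^*}$, of $F_\xi$ for each vertex $\xi$ of $\Xi$, and of the constants $1$ and $-1$. They are bounded. They are computable in logarithmic space, since $K$ is a power of two and only a fixed number of arithmetic operations is needed.

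Fix a rational $\xi\in\Xi$. For each rule $(g,d)$, whether or not it applies, substitute $g'$ and (7) in $F_\xi$, and add $K^2$ if $\gamma\ne g$. This gives

$$\begin{aligned}\Phi_{g,d}={}&K^2(\alpha-d)^2+K^2[\gamma\ne g]+K(\alpha-d)\big(\xi_1+(2\theta+\eta\xi_2)\varepsilon\big)\\&+(\theta\xi_1+\eta\xi_3)\varepsilon+(\theta^2+\theta\eta\xi_2+\eta^2\xi_4)\varepsilon^2+\xi_{g'},\end{aligned}$$

where $[\,\cdot\,]$ is $1$ if its condition holds and $0$ otherwise. In the following estimates the implied constants depend only on $B$.

For the rule that applies, $K|\alpha-d|\le B$, so $\Phi_{g,d}=O(1)$. For every other rule, either $\gamma\ne g$ or $|\alpha-d|\ge1/2$, so $\Phi_{g,d}\ge K^2/4-O(K)$. Thus, for large $K$, the value of $F_\xi$ at the next configuration is $\min_{g,d}\Phi_{g,d}$.

Moreover, $\Phi_{g,d}$ equals $K^2F_{\xi'}$ plus a rational constant, where $\xi'$ is rational, independent of the configuration, and satisfies

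$$\xi'_1=-2d+\xi_1/K,\qquad\xi'_2,\xi'_3,\xi'_4=O(1/K),\qquad\xi'_\gamma=[\gamma\ne g].$$

For large $K$ we have $\xi'\in\Xi$. Since $F_\xi$ is affine in $\xi$, the function $F_{\xi'}$ is a rational convex combination of the functions belonging to the vertices. Hence each $\Phi_{g,d}$ is a fixed nonnegative rational combination of our coordinates, as required. ■

A queue machine simulates a multitape Turing machine on an exact schedule. The queue holds a segment of the tapes as parallel tracks, with head marks, followed by a delimiter. No head is on the first or last cell of the segment. Each Turing step takes two passes. The first copies the queue and records the scanned symbols in the control. The second appends a blank cell on reading the first cell. On reading each later cell, it appends the updated version of the preceding one. On reading the delimiter, it appends the updated last cell, a blank cell, and the delimiter.

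The queue thus grows by two symbols per Turing step. If its initial length is $L_0$, then $j$ Turing steps take exactly

$$\rho(j)=2j(L_0+j-1)\tag{8}$$

queue steps. At that time the control holds the state of the Turing machine.

PROOF OF THEOREM 2. Choose a set $\mathcal L$ of positive integers, written in binary, which is EXPTIME-hard, and for which membership of $n$ is decidable in $O(n^{1/2})$ steps but not in $O(n^{1/4})$ steps. To obtain one, encode a padded EXPTIME-complete language on the even numbers, and a language from the time hierarchy theorem on the odd numbers.

Consider a Turing machine that works in rounds $n=n_0,n_0+1,\dots$. In round $n$, one head serves as a clock: it walks $n$ cells from the origin to the first unmarked cell, marks it, and walks back. The round lasts exactly $2n$ steps. Meanwhile, on the other tapes, the machine decides whether $n\in\mathcal L$, clears its work space, and increments a binary copy of $n$. It then waits for the clock, in states that are accepting exactly when $n\in\mathcal L$. This work takes $O(n^{1/2})$ steps, so it fits in every round if $n_0$ is large enough. Round $n$ ends at time $j(n)=n(n+1)-n_0(n_0-1)$.

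This machine has a fixed initial configuration. Simulate it by a queue machine and apply Lemmas 4 and 3. We obtain a fixed $\mu$-process $M$ such that, at the horizon

$$T(n)=C\rho(j(n))+t_0=O(n^4),$$

the optimal cost is negative if $n\in\mathcal L$ and positive otherwise. The finitely many $n<n_0$ are handled by a table. Since $T(n)$ is computable in time polynomial in $\log n$, the problem is EXPTIME-hard. An algorithm with running time $O(T^{1/16})$ would decide $\mathcal L$ in $O(n^{1/4})$ steps, a contradiction.

For the last statement, give the initial state a second, free decision leading to a free absorbing state. The original decision is optimal exactly when $V_T(M)\le0$. Membership in EXPTIME follows in both cases by backward induction. ■

The process is fixed, so no amount of precomputation on it can avoid this lower bound. Combining Theorem 2 with Theorem 5 of [PT], which puts the deterministic stationary finite horizon problem in NC, we obtain a complete classification of delay laws.

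**COROLLARY 1.** *Let $\mu$ be any delay law. The finite horizon problem for $\mu$-processes, with binary horizon, is in NC if $\mu$ is a point mass, and EXPTIME-complete otherwise.* ■

*Short horizons.* Theorem 2 of [PT] puts the deterministic problem in NC when the horizon is unary, even if the data vary with time. Unless NC = P, this too fails with one random arc.

**THEOREM 3.** *For every nondegenerate delay law $\mu$, the finite horizon problem for $\mu$-processes with unary horizon is P-complete. This holds with fixed states, decisions and transition probabilities, the input being the costs and the horizon.*

PROOF. Take a Turing machine that decides a P-complete language within a polynomial time bound $j(n)$, and then stays in its final state. Apply the queue simulation and Lemmas 4 and 3. Since $u_0$ is bounded, one value of $\kappa$ serves for all inputs. Only the costs depend on the input word. They are fixed affine functions of $u_0$, and so are computable in logarithmic space. A word of length $n$ is accepted exactly when the optimal cost at horizon $C\rho(j(n))+t_0$ is at most zero. By (8), this horizon is polynomial in $n$. ■

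*Approximation.* The optimal costs in the last two proofs are exponentially small in $T$, so those proofs do not rule out coarse approximation. The same simulation also gives hardness with a much larger gap.

**THEOREM 4.** *Fix a nondegenerate delay law $\mu$ and $\delta>0$. Given an $n$-state $\mu$-process $M$ with costs in $[-1,1]$, and $T$ in binary, it is NP-hard to approximate $V_T(M)$ within additive error $n^{-\delta}$.*

PROOF. We reduce from 3SAT. Let the formula have $k\ge2$ clauses, and associate the $j$th prime with its $j$th variable. An integer $r$ represents the assignment in which a variable is true exactly when its prime divides $r$. Let $\Pi$ be the product of these primes, and $U(r)$ the number of clauses falsified by $r$. By the Chinese remainder theorem, any $\Pi$ consecutive integers represent all assignments.

For each literal take a network input whose value in round $r$ is $0$ if the literal is true under $r$, and $m$ otherwise. Take also a constant zero input. A layered circuit of depth $h=2+\lceil\log_2k\rceil$ computes the minimum in each clause and adds the results. Convert it to a network as in Lemma 3, but without identifying the first and last layers. As initial values use those obtained by feeding in the periodic inputs from round $-2h$ onward. The output then satisfies

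$$v_r(1)=m(ab)^hU(r-2h)\qquad(r\ge0).$$

Apply Lemma 2. At the initial state add a cycle of $2N$ arcs, with costs $1,0,\dots,0,-1$, and put $T=2N\Pi+t_0$. Each complete turn around this cycle is free and decreases $r$ by one. Staying on the cycle until the horizon costs $1$, which is no better than leaving it. Hence

$$V_T=\min_{0\le r\le\Pi}v_r(1).$$

This is zero if the formula is satisfiable, and at least $m(ab)^h=k^{-O(1)}$ otherwise. Divide all costs by a constant to bring them into $[-1,1]$. Then add polynomially many unreachable states, until $n^{-\delta}$ is less than half the gap. ■

## 5. The infinite horizon

The constructions above depend on the controller's knowledge of the remaining time. Over an infinite horizon there is no such information, and a bounded amount of randomness is harmless.

Fix $k$. Consider an $n$-state process with at most $k$ random decisions, each having at most $k$ possible successors. Let $X$ consist of these successors and the initial state, so that $|X|\le k^2+1$.

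A *finite leg* from $s\in X$ is a path of $j<n$ deterministic decisions, followed by a random decision $i$. Its *type* is $(j,i)$. An *infinite leg* is an infinite path of deterministic decisions; these form one further type. A stationary policy determines a leg from each $s\in X$, because a path that repeats a state before meeting a random decision never meets one.

A cheapest leg of each type can be found in NC. For finite legs, use the $(\min,+)$ matrix products of [PT, §3], with discounted or undiscounted costs according to the criterion. For infinite legs, delete the random decisions and then the states that cannot reach a cycle. What remains is a deterministic process, whose optimal average and discounted costs are computed in NC by the algorithms for Theorems 3 and 4 of [PT].

A *plan* selects an available type at each $s\in X$. There are at most $(kn+1)^{k^2+1}$ plans. Following the cheapest legs of the selected types, one after another, is a policy, possibly dependent on history. Its cost is therefore at least the optimum. Conversely, take the plan given by an optimal stationary policy. Replacing its legs by cheapest legs of the same types leaves unchanged the joint distribution of the times and states at which legs begin, and so cannot increase the cost. Hence the best plan is optimal.

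It remains to evaluate all plans in parallel. The discounted cost of a plan is obtained from a linear system in $|X|$ unknowns. For the average cost, replace each infinite leg by a loop of duration one whose cost is the mean cost of that leg. The plan then defines a Markov chain on $X$. On each recurrent class, the average cost is the stationary mean of the leg costs divided by the stationary mean of their durations. Weight these ratios by the probabilities of entering the classes. Since $|X|$ is bounded, each evaluation takes a bounded number of rational operations and comparisons, and is in NC. Taking the minimum over the plans proves the following.

**THEOREM 5.** *For every fixed $k$, the discounted and average cost problems are in NC for processes with at most $k$ random decisions, each with at most $k$ possible successors. In particular, they are in NC for $\mu$-processes, for every fixed delay law $\mu$.* ■
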